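# Stability and Instability of the β-Metric Ordered and Multi-Path Traveling Salesman Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *stability of approximation* for two classic extensions of the traveling salesman (path) problem. In the *Ordered TSP*, $k$ given vertices must be visited in a given order. In the *Multi-Path TSP*, $k$ given pairs must be joined by paths that together visit all vertices. For costs obeying the relaxed triangle inequality $c(u,z)\le\beta(c(u,v)+c(v,z))$, the best known ratio for the Ordered TSP was $k\beta^{\log_2(3k-3)}$. Fix $\beta>1$, let $q=\log_2(2\beta)$, and let $B_q$ be the (fractional) Bell number. For symmetric costs, we give a deterministic $O(\beta^6B_q)$-approximation for both problems, whatever the value of $k$, and we prove that a ratio of $B_q-\varepsilon$ is NP-hard to achieve. Hence, unless P = NP, the best possible ratio is $\beta^{(1+o(1))\log_2\log_2\beta}$ as $\beta\to\infty$. For asymmetric costs, the Ordered TSP has a constant-factor approximation when $\beta=1$. In contrast, for every fixed $\beta>1$ we show that on $n$ vertices it cannot be approximated within $n^{\log_2\beta-\varepsilon}$ unless P = NP, even if an optimal solution for all but one vertex is given. This exponent is tight.

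## 1 Introduction

Many approximation algorithms rely on an assumption that real inputs satisfy only roughly. Hromkovič's notion of *stability of approximation* [19] asks what remains of their guarantees in that case. An algorithm is stable if its ratio is bounded in terms of how badly the assumption fails, regardless of the size of the input.

The main example is the triangle inequality. A complete graph $G=(V,E,c)$ with non-negative costs is *β-metric* if $c(u,z)\le\beta(c(u,v)+c(v,z))$ for all $u,v,z\in V$. For $\beta\ge1$, the Traveling Salesman Problem (TSP) can be approximated within $4\beta$, and linear growth in $\beta$ is unavoidable unless P = NP [8]. Its path version with two prescribed endpoints (TSPP) is also stable [17].

D'Andrea, Forlizzi and Proietti [14] gave stable algorithms for *reoptimization* versions of these problems, in which an optimal solution of a slightly different instance is supplied. They proposed to carry the study of stability further, for path problems and for asymmetric costs. Behind this program lies a basic question: does constant-factor approximability in the metric case always survive a relaxation of the triangle inequality, and at what price?

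In this paper we show that, once many endpoints are prescribed, the price is finite but superpolynomial in $\beta$ for symmetric costs, and unbounded for asymmetric costs.

### 1.1 The Ordered and Multi-Path Versions of the TSP

The Ordered TSP asks for a cheapest Hamiltonian cycle that meets $k$ given vertices in a given order. Böckenhauer, Hromkovič, Kneis and Kupke [9] gave a $5/2$-approximation for the metric case, and began the study of the relaxed case. The metric ratio has since been lowered to $3/2+1/e$ [5, 12] and then to less than $1.791$ [1]. The Multi-Path TSP generalizes both the Ordered TSP and the TSPP, and it too has constant-factor approximations in the metric case [1, 12].

For $\beta>1$, the best bound we know of for the Ordered TSP is the ratio $k\beta^{\log_2(3k-3)}$ of Böckenhauer, Mömke and Steinová [11]. Since $k$ may grow with the input, this does not establish stability for any $\beta>1$.

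### 1.2 Our Results

Throughout, $n=|V|$, the parameter $\beta\ge1$ is fixed, $k$ is part of the input, and

$$q=\log_2(2\beta),\qquad B_q=\frac1e\sum_{j\ge1}\frac{j^q}{j!}.$$

Thus $B_q$ is the $q$-th moment of a Poisson variable of mean 1. It is continuous and increasing in $q$. At the positive integers it gives the Bell numbers $1,2,5,15,52,\dots$, and we put $B_0=1$. From $\ln B_q=(1+o(1))\,q\ln q$ [15] we get $B_q=\beta^{(1+o(1))\log_2\log_2\beta}$.

First, we determine the approximability of both symmetric problems up to a factor polynomial in $\beta$.

- They admit a deterministic $O(\beta^6B_q)$-approximation, and so they are stable (Theorem 1).
- For all $\beta>1$ and $\varepsilon>0$, they are NP-hard to approximate within $B_q-\varepsilon$ (Theorem 2). For example, $B_q=2,5,15$ for $\beta=2,4,8$. In particular, unless P = NP, no ratio polynomial in $\beta$ is possible.

Then we turn to the asymmetric Ordered TSP.

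- It can be approximated within $O(\beta n^{\log_2\beta})$, which is a constant for $\beta=1$. For every $\beta>1$ the exponent is optimal unless P = NP, even for reoptimization after a single node insertion (Theorem 3). So it has neither a stable approximation algorithm nor a stable reapproximation algorithm.
- Using the thin tree theorem of a recent preprint [21], it can be approximated within $(2\beta)^{O(1)}k^{\log_2\beta}$ (Theorem 4). The case $k=1$ shows that the plain asymmetric TSP is stable, which answers a question raised in [14]. This result follows from [21] by essentially known arguments, and no other result here depends on that preprint.

Several ingredients come from earlier work. Sampling paths and attaching the remaining vertices by a forest is used in the metric case in [5, 12]. Shortcutting by means of a matching is due to An, Kleinberg and Shmoys [2], and we combine it with the unit intervals of [25]. Bell numbers are known as upper bounds for routing with convex costs [20], and as hardness thresholds for congestion games with explicitly listed strategies [23].

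Our main lower bound must force the same Poisson behavior in an undirected network, where a route is free to leave the paths we intend for it. To this end we combine Feige's partition systems [16] with the large-girth idea of Andrews and Zhang [4]. Theorem 3 builds on a reduction of Friggstad [18] and on the iteration argument of [10].

## 2 Approximating the Relaxed Metric Multi-Path TSP

In this section and the next, costs are symmetric unless stated otherwise. We write OPT for the cost of an optimal solution, and we set $c(v,v)=0$.

**Definition 1.** *The problem $\Delta_\beta$-MPTSP is the following. Given*

- *a β-metric graph $G=(V,E,c)$;*
- *pairs $(s_1,t_1),\dots,(s_k,t_k)$ with $s_i\ne t_i$, where different pairs may share vertices;*

*call the vertices of the pairs* terminals *and all other vertices* free. *Find, for each $i$, an $s_i$–$t_i$ path with only free inner vertices, so that every free vertex lies on exactly one path and the total cost is minimum.*

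**Definition 2.** *The problem $\Delta_\beta$-OTSP is the following. Given a β-metric graph and distinct terminals $o_1,\dots,o_k$, find a cheapest Hamiltonian cycle that visits them in this cyclic order.*

Three or fewer terminals impose no constraint on an undirected cycle, so we may assume $k\ge3$. Then $\Delta_\beta$-OTSP is the special case of $\Delta_\beta$-MPTSP with pairs $(o_i,o_{i+1})$, where $o_{k+1}=o_1$.

We need three lemmas. The first says that the price of a shortcut depends on the number of edges it replaces.

**Lemma 1.** *In a β-metric graph, directed or not, a walk from $u$ to $v$ with $h\ge1$ edges and cost $w$ satisfies*
$$c(u,v)\le\beta^{\lceil\log_2h\rceil}w\le\beta h^{q-1}w.$$

*Proof.* Split the walk into two parts with at most $\lceil h/2\rceil$ edges each, and use induction. The second inequality follows from $\beta^{\log_2h}=h^{q-1}$. □

The second lemma shares out the vertices among paths that overlap.

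**Lemma 2.** *Given finitely many sequences of vertices, let $\ell(v)$ be the total number of occurrences of $v$. In polynomial time one can select exactly one occurrence of each occurring vertex, so that every run of consecutive unselected occurrences satisfies $\sum 1/\ell(v)<2$, the sum being over the run.*

*Proof.* For each sequence, lay out its occurrences on a separate half-line, starting from 0, as consecutive intervals of length $1/\ell(v)$. Call a completely covered interval $[j-1,j]$, with $j$ an integer, a *unit*.

Assign units to vertices fractionally, according to the lengths of the overlaps. Each unit has total weight 1 and each vertex has total weight at most 1. Hence some matching gives every unit a distinct vertex that has an occurrence overlapping the unit in positive length. Select these occurrences, together with an arbitrary occurrence of each unmatched vertex.

A run of total length at least 2 would contain a whole unit, and therefore a selected occurrence. □

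The third lemma uses the classical traversal of the cube of a tree, which was applied to the relaxed TSP in [3].

**Lemma 3.** *Let $\mathcal P$ consist of one $s_i$–$t_i$ path for each $i$, with pairwise disjoint sets of inner vertices, all of them free. In polynomial time $\mathcal P$ can be completed to a feasible solution of cost at most $\beta^2(c(\mathcal P)+2\,\mathrm{OPT})$.*

*Proof.* Compute a cheapest spanning forest $F$ in which each tree contains exactly one vertex of $\mathcal P$, its root. An optimal solution connects every vertex to a terminal, so $c(F)\le\mathrm{OPT}$.

List the vertices of a tree with root $x$ recursively: first $x$, and then, for each child of $x$, the reversed list of the subtree of that child. By induction:

- the list ends at $x$ or at a child of $x$;
- consecutive vertices are at most three tree edges apart;
- the tree paths between consecutive vertices, together with the return to $x$, use each tree edge twice.

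Assign each root to an incident edge of a path of $\mathcal P$. Replace each edge $(x,y)$ of $\mathcal P$ by the list of $x$ followed by the reversed list of $y$. Here an endpoint that is not assigned to this edge contributes only itself.

Each new edge shortcuts at most three edges. Altogether the shortcuts use $\mathcal P$ once and $F$ twice, so the bound follows from Lemma 1. □

The algorithm starts from the following linear program. For each $i$, send one unit of flow from $s_i$ to $t_i$ through free vertices only. Require the total flow entering each free vertex to be at most 1, and minimize the total cost. The optimum is at most OPT.

Decompose each flow into polynomially many simple paths, discarding cycles. This gives a distribution on $s_i$–$t_i$ paths. Let $P_1,\dots,P_k$ be independent draws from these distributions, and let $\ell(v)$ be the number of drawn paths through the free vertex $v$.

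For an edge $e$ of $P_i$, let $N_t(i,e)$ consist of the inner vertices of $P_i$ that are among the first $t$ vertices on either side of $e$, counting from the endpoints of $e$. Thus $|N_t(i,e)|\le2t$. Put $r=\lceil q\rceil$ and $M=(4^{r+2}B_{r+3})^{1/r}$, and define

$$Z_{i,e}=1+4^{r+1}\sum_{t=1}^{n}\frac1{t^3}\sum_{v\in N_t(i,e)}\ell(v)^{r+2},\qquad \Phi=\sum_{i=1}^k\sum_{e\in P_i}c(e)\Big(1+\frac{Z_{i,e}}{M^r}\Big).$$

**Algorithm 1.** $\Delta_\beta$-MPTSP

1. Solve the linear program and decompose the flows into paths.
2. Fix $P_1,\dots,P_k$ one at a time, each time minimizing the conditional expectation of $\Phi$.
3. Apply Lemma 2 to the sequences of inner vertices of these paths, and shortcut all unselected occurrences.
4. Complete the resulting paths by Lemma 3, and output them.

**Theorem 1.** *For every fixed $\beta\ge1$, Algorithm 1 runs in deterministic polynomial time. It approximates $\Delta_\beta$-MPTSP, and hence $\Delta_\beta$-OTSP, within*
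$$2\beta^2+2\beta^3M^{q-1}=O(\beta^6B_q),$$
*where the implied constant is absolute.*

*Proof.* We first bound the expectation of $\Phi$. Condition on $P_i$, and let $v$ be one of its inner vertices. Then $\ell(v)=1+Y$, where $Y$ is a sum of independent Bernoulli variables with $\mathbb E[Y]\le1$. All factorial moments of $Y$ are at most 1, so $\mathbb E[Y^j]\le B_j$ for all integers $j\ge0$. By the recurrence for the Bell numbers,

$$\mathbb E[\ell(v)^{r+2}\mid P_i]\le\sum_j\binom{r+2}{j}B_j=B_{r+3}.$$

Consequently,

$$\mathbb E[Z_{i,e}\mid P_i]\le1+4^{r+1}B_{r+3}\sum_{t\ge1}\frac{2}{t^2}\le M^r,$$

and so $\mathbb E[\Phi]\le2\,\mathrm{OPT}$.

The distribution of a sum of independent Bernoulli variables can be computed by dynamic programming. Hence Step 2 takes polynomial time, and it ends with $\Phi\le2\,\mathrm{OPT}$.

Now let $e$ be an edge of $P_i$, and let $h$ be the number of edges of the subpath containing $e$ that Step 3 replaces by a single edge. We claim that

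$$h^r\le Z_{i,e}.\tag{1}$$

This is clear for $h=1$. Otherwise the shortcut skips $t=h-1\ge1$ vertices, all in $N_t(i,e)$. By Lemma 2, the harmonic mean of their values $\ell(v)$ exceeds $t/2$. By the power mean inequality, the sum of their values $\ell(v)^{r+2}$ exceeds $t(t/2)^{r+2}$. So the term of $Z_{i,e}$ with index $t$ is at least $(2t)^r\ge h^r$, which proves (1).

Since $0\le q-1\le r$, we have $h^{q-1}\le M^{q-1}(1+h^r/M^r)$. By Lemma 1 and (1), the paths obtained in Step 3 cost at most

$$\beta M^{q-1}\Phi\le2\beta M^{q-1}\,\mathrm{OPT}.$$

Lemma 3 now gives the stated ratio.

Finally, $B_{j+1}\le(j+1)B_j$ and $B_{r-1}\le B_q$. Therefore $M^{q-1}\le M^r\le256\beta^2(r+3)^4B_q=O(\beta^3B_q)$. □

## 3 Hardness of Approximating the Relaxed Metric Ordered TSP

In this section we show that the factor $B_q$ is unavoidable.

Our hard instances, here and in Sect. 4, have costs $c=d^q$, where $d$ is an integer-valued shortest-path distance. They are β-metric because $(x+y)^q\le2^{q-1}(x^q+y^q)$. To obtain integer costs, one can run the constructions with a slightly smaller rational exponent $q'>1$ and use $\lceil\zeta d^{q'}\rceil$ for a large integer constant $\zeta$. These costs lie between $\zeta d^{q'}$ and $(1+1/\zeta)\zeta d^{q'}$. So they are still β-metric, and the loss is absorbed by the $\varepsilon$ in our statements.

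The idea is as follows. If $\ell$ segments of a tour run along the same long path, they must share out its vertices, and so they take steps of average length about $\ell$. This multiplies the cost of the path by about $\ell^q$. We will make it hard to distinguish instances in which all loads $\ell$ can be 1 from instances in which the loads are at least as bad as Poisson variables.

We reduce from *Label Cover*. An instance is a bipartite graph with sides $U$ and $W$, together with a map $\pi_f:[m]\to[m]$ for each edge $f$. A labeling $\sigma:U\cup W\to[m]$ satisfies $f=(u,w)$ if $\pi_f(\sigma(u))=\sigma(w)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Lemma 4** ([6, 24], in the regular form of [16]). *For every $\eta>0$ there are constants $m,\Delta_U,\Delta_W$ such that it is NP-hard to distinguish value 1 from value at most $\eta$, on instances in which all vertices of $U$ have degree $\Delta_U$ and all vertices of $W$ have degree $\Delta_W$.*

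### 3.1 Players and Loads

Fix $\beta>1$ and $\delta\in(0,1/4)$. Let $D$ and $X$ be integer constants to be chosen below, and take an instance from Lemma 4 with $\eta=D^{-3}$.

A *player* is a pair $(u,x)\in U\times[X]$, and $N=|U|X$ is the number of players. A *choice* is a map $\lambda$ from the players to $[m]\cup\{\bot\}$.

A *sample* consists of the following independent, uniformly random data:

- indices $d_1,\dots,d_D\in[\Delta_W]$;
- numbers $x_{j,a}\in[X]$ for all $(j,a)\in[D]\times[m]$;
- a map $\omega:[m]\to[D]$.

A sample can be *read at* any $w\in W$, as follows. Let $f_j=(u_j,w)$ be the $d_j$-th edge at $w$. We call $(j,a)$ a *slot* in *row* $j$. Its *player* is $(u_j,x_{j,a})$, its *label* is $a$, and its *image* is $\pi_{f_j}(a)$.

The slot is *open* if $\omega$ maps its image to $j$. It is *matched* by $\lambda$ if $\lambda$ maps its player to its label. The *load* $\ell$ is the number of slots that are both open and matched.

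**Lemma 5.** *If $D$ is large enough in terms of $q$ and $\delta$, then the following holds for every $X$. Suppose that the instance has value at most $D^{-3}$, and that $\lambda$ maps at most $N/D$ players to $\bot$. Then a random sample, read at a uniformly random $w$, satisfies $\mathbb E[\ell^q]\ge B_q-\delta$.*

*Proof.* Given $w$, the data $(d_j,x_{j,1},\dots,x_{j,m})$ of the $D$ rows are independent and identically distributed. Given also $d_j$, the number of matched slots in row $j$ is a sum of independent Bernoulli variables. Its mean is the fraction of the players $(u_j,x)$ not mapped to $\bot$, so its second moment is at most 2.

Let $s$ be the total number of matched slots. Given $w$, it has mean at most $D$ and variance at most $2D$. By regularity, its overall mean is at least $D-1$. Hence $\mathbb E|s-D|\le\sqrt{2D}+1$. By Markov's inequality, $s\ge s_0:=\lceil D-D^{2/3}\rceil$ with probability $1-O(D^{-1/6})$.

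Let $\nu_w(z)$ be the expected number, given $w$, of matched slots with image $z$ in one row. Then $\sum_z\nu_w(z)\le1$. Label each $w$ by a maximizer of $\nu_w$. Label each $u$ by $\lambda(u,x)$ for a random $x$, using an arbitrary label in place of $\bot$. In expectation this satisfies a fraction at least $\mathbb E_w[\max_z\nu_w(z)]$ of the edges. Therefore

$$\mathbb E_w\Big[\sum_z\nu_w(z)^2\Big]\le\mathbb E_w\big[\max_z\nu_w(z)\big]\le D^{-3}.$$

Summing over pairs of rows, we see that with probability at least $1-1/D$ no two matched slots in different rows have the same image.

Fix all the data except $\omega$ so that both of these events hold, and group the matched slots by image. Each group lies in one row, so the groups are open independently, each with probability $1/D$. A group of size $t$ thus contributes $t\xi$ to the load, where $\xi$ is a Bernoulli variable.

Replace $t\xi$ by a sum $\xi_1+\dots+\xi_t$ of independent copies of $\xi$. This sum is the average of the variables $t\xi_i$, so by convexity $\mathbb E[\ell^q]$ does not increase. Doing so for every group shows that the conditional expectation of $\ell^q$ is at least $\mathbb E[\mathrm{Bin}(s_0,1/D)^q]$.

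As $D\to\infty$, this binomial distribution converges to the Poisson distribution of mean 1. By Fatou's lemma, the limit inferior of its $q$-th moment is at least $B_q$. None of the estimates depends on $m$, $X$ or the degrees. □

Fix such a $D$, which also fixes $m,\Delta_U,\Delta_W$. Then choose positive integers, in the order listed, such that

$$\Big(\frac{K}{K+Dm}\Big)^{q-1}\ge1-\delta,\qquad\frac K{K+2}\ge1-\delta,$$

$$\Gamma\ge(Dm)^q,\qquad A\ge B_qK,\qquad J\ge A\Gamma/\delta,$$

$$L\ge\max\Big\{\Delta_WJ^q,\ \frac{\Gamma^2}{\delta^2}\big(\Delta_W\ln(m+1)+1\big)\Big\},$$

$$\Lambda=ADL\Delta_U,\qquad g=2(\Lambda+K)+2.$$

The constant $X$ will be chosen last. Note that always $\ell^q\le\Gamma$. Put $R=|W|LX$. Then $R/N=L\Delta_U/\Delta_W$, and so

$$J^q\le R/N\le L\Delta_U.\tag{2}$$

### 3.2 The Network

Order $U$ arbitrarily, and number the players $1,\dots,N$ lexicographically. Introduce terminals $o_1,\dots,o_N$, with indices taken modulo $N$.

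For each $w$ we will fix $LX$ samples and read them at $w$. Each of the resulting $R$ objects is called a *bridge*. We write $\ell(b)$ for the load of the bridge $b$ under a given choice.

The *incidence multigraph* $I$ has the players, the terminals and the bridges as its nodes. Player $i$ is adjacent to $o_i$ and $o_{i+1}$, so the players and terminals form a ring. Moreover, each open slot gives an edge between its bridge and its player. Two parallel edges count as a cycle.

**Lemma 6.** *For a large enough constant $X$, the bridges can be chosen in deterministic polynomial time so that:*

1. *for every choice $\lambda$, the average of $\ell(b)^q$ over all bridges is at least $\mathbb E[\ell^q]-\delta$, with the expectation taken as in Lemma 5;*
2. *at most $\delta R/\Gamma$ bridges lie on cycles of $I$ of length at most $g$, and every such cycle contains a bridge.*

*Proof.* Add to the Label Cover graph a cycle through $U$ in the chosen order. The resulting graph has bounded degree, so its balls of radius $g$ have at most $\chi$ vertices, for a constant $\chi$ independent of $X$. Greedily color $W$ with $\chi$ colors, so that distinct vertices at distance at most $g$ get distinct colors. Draw $LX$ independent samples for each color, and use them at every $w$ of that color.

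The loads at a vertex $w$ depend only on the samples of its color, on its $\Delta_W$ maps, and on the values of $\lambda$ at the $\Delta_WX$ neighboring players. This gives at most $\chi m^{m\Delta_W}(m+1)^{\Delta_WX}$ cases. In each case, by Hoeffding's inequality, the average of $\ell^q$ over the $LX$ samples falls more than $\delta$ below its mean with probability at most

$$\exp(-2\delta^2LX/\Gamma^2)\le(m+1)^{-\Delta_WX}e^{-X}.$$

For large $X$, with probability at least $3/4$ this happens in none of the cases. Call such an outcome *balanced*. Every balanced outcome has property 1.

For property 2, take $X>g$, so that the ring itself is longer than $g$. A cycle of length at most $g$ then has some number $t\ge1$ of bridges, and it is described by:

- its sequence of distinct bridges;
- two distinct slots of each bridge, through which the cycle enters and leaves it;
- $t$ offsets in $\{-g,\dots,g\}$, each leading along the ring from the player of an exit slot to the player of the next entry slot.

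The vertices of $W$ to which these bridges belong are pairwise at distance at most $g$. So there are at most $R(\chi LX)^{t-1}$ sequences to consider, and the bridges of each one come from distinct, independent samples.

Condition on everything except the numbers $x_{j,a}$ of the $t$ entry slots. For the cycle to be present, each of these numbers must take one prescribed value. Hence the expected number of cycles of length at most $g$ is at most

$$\sum_{t=1}^gR(\chi LX)^{t-1}\big((Dm)^2(2g+1)\big)^tX^{-t}=O(R/X),$$

with a constant independent of $X$ and of the instance. Each such cycle has at most $g$ bridges. By Markov's inequality, property 2 holds with probability at least $3/4$ for large $X$.

Thus some balanced outcome has property 2. The balanced outcomes form a list of constant size that does not depend on the instance. We try all of them, and test property 2 for each in polynomial time. □

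Delete the bridges that lie on cycles of length at most $g$. Also delete the bridges with no open slot, whose load is always 0. What remains of $I$ has no cycle of length at most $g$. In particular, the open slots of a remaining bridge have distinct players.

We now define an undirected multigraph $H$ with edge lengths. It contains the terminals. For each remaining bridge $b$, it also contains a separate path of $K$ unit edges with ends $b^-$ and $b^+$, which we identify with $b$.

For each player $i$ and label $a$, let $b_1,\dots,b_t$ be the remaining bridges having an open slot with player $i$ and label $a$, in any order. Add the edges

$$(o_i,b_1^-),\ (b_1^+,b_2^-),\ \dots,\ (b_t^+,o_{i+1}),$$

or the single edge $(o_i,o_{i+1})$ if $t=0$. These edges are *owned* by $i$. The first of them is *heavy* and has length $J$, while the others have length 1.

Together with $b_1,\dots,b_t$, these edges form an $o_i$–$o_{i+1}$ path, the *line* $(i,a)$. The lines of one player are internally disjoint, and $H$ is connected.

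The next lemma shows that a short route must almost follow a line.

**Lemma 7.** *Let $Q$ be a simple $o_i$–$o_{i+1}$ path in $H$ of length $|Q|\le\Lambda$. Then there is a label $a$ such that $Q$ contains all but at most $|Q|/J$ of the bridges of the line $(i,a)$.*

*Proof.* We first make an observation about an arbitrary player $p$. Consider a simple path with between 1 and $\Lambda+K$ edges, none owned by $p$, both of whose ends are incident in $H$ to edges owned by $p$. Then its ends are $b^-$ and $b^+$ for a bridge $b$ on a line of $p$.

Indeed, the path induces a walk in $I$ of length at most $2(\Lambda+K)$ that avoids $p$ and joins two neighbors of $p$. These neighbors must coincide, since otherwise $I$ has a cycle of length at most $g$. As the ends of the path are distinct, they are the two ends of a bridge.

Call the maximal nontrivial subpaths of $Q$ without edges owned by $i$ *excursions*. By the observation, each excursion joins the two ends of a bridge on a line of $i$. Replacing each excursion by this bridge gives a simple $o_i$–$o_{i+1}$ path in the union of the lines of $i$. This path is a line $(i,a)$, and its bridges correspond to the excursions.

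It remains to show that an excursion different from its bridge contains a heavy edge. Such an excursion and its bridge form a cycle with at most $\Lambda+K$ edges. Since bridges are disjoint paths, this cycle contains an edge owned by some player $p$.

Apply the same replacement to the cycle, now with respect to $p$. We obtain a cycle in the union of the lines of $p$, which must consist of two whole lines. It therefore contains a heavy edge. The replacement adds only edges of bridges, so this heavy edge belongs to the excursion. □

We can now prove the main result of this section.

**Theorem 2.** *For every fixed $\beta>1$ and $\varepsilon>0$, it is NP-hard to approximate $\Delta_\beta$-OTSP, and hence $\Delta_\beta$-MPTSP, within $B_q-\varepsilon$.*

*Proof.* The instance has vertex set $V(H)$, ordered terminals $o_1,\dots,o_N$, and costs $c=d^q$, where $d$ is the distance in $H$.

*Case 1: the Label Cover instance has value 1.* Let $\sigma$ satisfy all edges, and let each player $(u,x)$ take its line with label $\sigma(u)$.

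Consider a bridge of $w$. Each row has exactly one matched slot, and its image is $\sigma(w)$. Exactly one of these slots is open, namely the one in row $\omega(\sigma(w))$. So each remaining bridge lies on exactly one of the chosen lines, and these lines form a feasible tour. By (2), its cost is at most

$$NJ^q+(K+1)R\le(K+2)R\le\frac{KR}{1-\delta}.\tag{3}$$

*Case 2: the value is at most $D^{-3}$.* We show that every feasible tour $T$ satisfies

$$c(T)\ge(1-\delta)(B_q-4\delta)KR.\tag{4}$$

Since $A\ge B_qK$, we may assume that $c(T)\le AR$.

Let $T_i$ be the segment of $T$ from $o_i$ to $o_{i+1}$. Expand each of its edges into a shortest path of $H$, and extract from the resulting walk a simple $o_i$–$o_{i+1}$ path $Q_i$. Since $d\le d^q$, we have $\sum_i|Q_i|\le AR$.

Put $\lambda(i)=\bot$ if $|Q_i|>\Lambda$. By (2), this concerns at most $AR/\Lambda\le N/D$ players. For every other player, let $\lambda(i)$ be the label given by Lemma 7. By Lemmas 5 and 6, the sum of $\ell(b)^q$ over the original $R$ bridges is at least $(B_q-2\delta)R$.

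At most $\delta R/\Gamma$ bridges of positive load were deleted. By Lemma 7, at most $AR/J\le\delta R/\Gamma$ bridges lie on some line $(i,\lambda(i))$ without being contained in $Q_i$. Call the other remaining bridges *good*. Since $\ell(b)^q\le\Gamma$,

$$\sum_{b\text{ good}}\ell(b)^q\ge(B_q-4\delta)R.\tag{5}$$

A good bridge $b$ is contained in the paths $Q_i$ of $\ell(b)$ distinct players. For each of these players $i$, cut a copy of $b$ into *pieces* at the inner vertices of $b$ that lie on $T_i$. Each inner vertex lies on only one segment of $T$. So $b$ yields at most $K-1+\ell(b)\le K+Dm$ pieces, of total length $\ell(b)K$. By convexity, the $q$-th powers of their lengths sum to at least

$$\frac{(\ell(b)K)^q}{(K+Dm)^{q-1}}\ge(1-\delta)K\,\ell(b)^q.\tag{6}$$

Consider a piece of player $i$. It shares an edge with the expansion of some edge of $T_i$. Its inner vertices have degree 2 in $H$ and are not on $T_i$, so that expansion contains the whole piece. Charge the piece to this edge of $T_i$.

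The pieces of one player are edge-disjoint, and $x\mapsto x^q$ is superadditive. Hence each edge of $T$ costs at least the sum of the $q$-th powers of the lengths charged to it. Together with (5) and (6), this proves (4).

The ratio between (4) and (3) is $(1-\delta)^2(B_q-4\delta)$, which exceeds $B_q-\varepsilon$ for small $\delta$. □

Reoptimization escapes this bound. Suppose we know an optimal ordered tour of $G-v$, where $v$ is free. Shortcutting $v$ in an optimal tour of $G$ shows that the known tour costs at most $\beta\,\mathrm{OPT}$. Insert $v$ next to its nearest vertex $u$. Since $c(u,v)\le\mathrm{OPT}/2$, the new tour costs at most

$$\beta^2\,\mathrm{OPT}+(1+\beta)c(u,v)\le\Big(\beta^2+\frac{1+\beta}2\Big)\mathrm{OPT}.$$

So, for symmetric costs, an old optimal solution improves the achievable ratio by a factor superpolynomial in $\beta$, unless P = NP.

## 4 Approximating and Reoptimizing the Asymmetric Ordered TSP

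In this section $G$ is a complete directed graph, and the β-triangle inequality is required for ordered triples.

**Definition 3.** *The problem $\Delta_\beta$-OATSP is the directed version of $\Delta_\beta$-OTSP, with $k\ge1$ terminals. In its node-insertion version $\Delta_\beta$-OATSP$^+$, we are also given a free vertex $v$ and an optimal solution for $G-v$.*

The flows of Sect. 2 could not use terminals as intermediate stops. In a directed graph this restriction is fatal. A long chain of terminals is cheap for the part of the tour that visits them, but expensive for any other part that has to travel the same way.

**Theorem 3.** *For every fixed $\beta\ge1$, the problem $\Delta_\beta$-OATSP can be approximated within $O(\beta n^{\log_2\beta})$. For every fixed $\beta>1$ and $\varepsilon>0$, neither $\Delta_\beta$-OATSP nor $\Delta_\beta$-OATSP$^+$ has a polynomial-time $n^{\log_2\beta-\varepsilon}$-approximation, unless P = NP.*

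*Proof.* For the upper bound, let $d$ be the shortest-path distance of $c$. By Lemma 1, $d\le c\le\beta n^{q-1}d$. The metric asymmetric TSP has a polynomial-time $\alpha$-approximation for an absolute constant $\alpha$ [26].

Traverse $o_1,\dots,o_k,o_1$ and then an $\alpha$-approximate tour for $d$, and keep only the first visit to each vertex. The result is feasible and has $d$-cost at most $(1+\alpha)\mathrm{OPT}$. Its $c$-cost is therefore $O(\beta n^{q-1})\mathrm{OPT}$.

For the lower bound, assume $\varepsilon<q-1$. It is NP-complete to decide whether a tripartite graph with parts $V_1,V_2,V_3$ of equal size $N$ can be partitioned into triangles (see [13]). We may assume that $V_1=[N]$ and that every vertex lies in a triangle. Choose an integer $T$, polynomial in $N$, with $T^\varepsilon>(8N)^q$.

Build a digraph containing $V_2\cup V_3$ and two vertices $s_a,t_a$ for each $a\in V_1$. For $a\in V_1$, $y\in V_2$ and $z\in V_3$, add arcs $(s_a,y)$, $(y,z)$ and $(z,t_a)$ of length 0 whenever $ay$, $yz$ and $za$, respectively, are edges. Join each $t_a$ to $s_{a+1}$, cyclically, by a *link*, which is a new directed path of $T$ unit arcs.

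The terminals are all the vertices of the links, in the order $s_1,t_1,\dots,s_2,t_2,\dots$. The digraph is strongly connected. Let $d$ be its distance, and let $c=d^q$. For $S\subseteq V_2\cup V_3$, let $G_S$ be the instance induced by the terminals and $S$. It has at most $4NT$ vertices.

Call a feasible tour *clean* if it visits free vertices only in the segments from $s_a$ to $t_a$, and all these segments cost 0. A clean tour costs exactly $NT$. Walks of length 0 from $s_a$ to $t_a$ correspond to triangles through $a$. So $G_S$ has a clean tour if and only if $S$ can be covered by choosing one triangle through each $a\in V_1$. For $S=V_2\cup V_3$, this means that a partition into triangles exists.

A feasible tour that is not clean has an arc with $d\ge T/2$, for one of two reasons.

- It has an arc of positive cost in a segment from $s_a$ to $t_a$. The distance between the ends of such an arc is a positive multiple of $T$.
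- It visits a free vertex between consecutive vertices $u,u'$ of a link. Then the arc leaving $u$ spans the rest of the link, and the arc entering $u'$ spans the link up to $u'$. Their distances sum to more than $T$.

By the choice of $T$, such a tour costs at least

$$(T/2)^q>(4NT)^{q-1-\varepsilon}\cdot NT.$$

Hence clean tours are optimal, and an $n^{q-1-\varepsilon}$-approximation must return a clean tour whenever one exists. This proves the claim for $\Delta_\beta$-OATSP.

For $\Delta_\beta$-OATSP$^+$, start from the unique feasible tour of $G_\emptyset$, which is clean. Insert the vertices of $V_2\cup V_3$ one at a time, each time handing the last clean tour to the algorithm. If some output is not clean, stop: no partition exists. Otherwise the last output yields a partition. □

We conclude by showing that the number of ordered vertices is the only source of this instability. We use the following recent result.

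**Thin Tree Theorem** (preprint [21]). *There are an absolute integer constant $C\ge1$ and a deterministic polynomial-time algorithm that, given a $\kappa$-edge-connected loopless multigraph, finds a spanning tree containing at most a fraction $C/\kappa$ of the edges of every cut.*

The proof below follows [22] to control the cost of the tree, [7] to extend it to a closed walk, and [2] to shortcut the walk.

**Theorem 4.** *Given the Thin Tree Theorem, $\Delta_\beta$-OATSP can be approximated in polynomial time, for every $\beta\ge1$, within*
$$(8C+1)\,\beta\,(27Ck)^{\log_2\beta}.$$
*In particular, the asymmetric β-metric TSP has a $(2\beta)^{O(1)}$-approximation.*

*Proof.* For $x\ge0$ on the arcs, let $x^+(S)$ be the total value of $x$ on the arcs leaving $S$. Compute a cheapest $x$ with inflow and outflow 1 at each vertex and with $x^+(S)\ge1$ for all $\emptyset\ne S\subsetneq V$. Then $c(x)\le\mathrm{OPT}$.

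Put $\kappa=4Cn^2$, and take $\lfloor\kappa x_e\rfloor$ undirected copies of each arc $e$. The cut of $S$ then has between $\kappa$ and $2\kappa x^+(S)$ edges.

Remove $n^2$ thin trees, one after another. As long as half of every cut remains, the connectivity is at least $\kappa/2$, so the next tree takes at most a fraction $2C/\kappa=1/(2n^2)$ of each original cut. Hence half of every cut does remain throughout.

Each tree has at most $4Cx^+(S)$ edges in the cut of $S$. The cheapest tree $F$, with its arcs in their original directions, costs at most $\kappa\,c(x)/n^2=4C\,c(x)$.

By Hoffman's circulation theorem, there is a circulation between $\mathbf 1_F$ and $\mathbf 1_F+4Cx$. It costs at most $8C\,\mathrm{OPT}$ and sends at most $8C$ units through each vertex. By the integrality of minimum-cost flows, we can find an integral circulation containing $F$ that obeys these last two bounds. It gives a closed walk that visits each vertex between 1 and $8C$ times.

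For each $i$, take a cheapest path from $o_i$ to $o_{i+1}$ with only free inner vertices, or the trivial path if $k=1$. These paths cost at most OPT in total. Append the closed walk, started at $o_1$, to the last of them.

In the resulting $k$ walks, each free vertex occurs at most $k+8C$ times, and there are at most $8Ck$ inner occurrences of terminals. Apply Lemma 2 to the sequences of free vertices. Shortcut the unselected occurrences and all inner occurrences of terminals.

This gives a feasible tour, in which each arc replaces at most $2(k+8C)+8Ck+1\le27Ck$ arcs. The bound follows from Lemma 1. □

## 5 Conclusion

We have shown that the symmetric Ordered and Multi-Path TSP are stable, and that unless P = NP their best approximation ratio equals $B_{\log_2(2\beta)}$ up to a factor polynomial in $\beta$. Under the same assumption, the asymmetric Ordered TSP loses constant-factor approximability under every fixed relaxation of the triangle inequality, even for reoptimization after a node insertion.

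Two questions remain. One is to close the gap between $B_q$ and $O(\beta^6B_q)$, which matters most for small $\beta$. The other is to find the right power of $\beta$ for the asymmetric TSP without order constraints.
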